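# Online Transfer Parameter Estimation Can Be Exponentially Slower Than Every Fixed Setting

Claude

*Autonomous unpublished manuscript*

***Abstract*—The multifactorial evolutionary algorithm MFEA-II learns its random mating probability (rmp) online, to spare the user a bad manual choice. The weakest runtime guarantee one could ask of such a rule is that it is never much slower than the *worst* fixed rmp. We prove that this guarantee is unattainable for MFEA-II and for every rule that reliably chooses different transfer rates in two steady situations. The setting is a finite-population version of the mixture model behind MFEA-II, with two tasks, fixed dimension, $N$ offspring per task, comma or elitist selection, and parent-centric variation of step size at most $N^{-\gamma}$, where $0<\gamma\le1$. For each such rule we construct tasks that every fixed rmp, and every monotone schedule, solves in $\ln N$ generations with high probability. On the same tasks, a single run of the rule needs $\exp(\Omega(N^\gamma))$ generations with high probability. Among continuous functions of the two current populations, only the constants admit the guarantee.**

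***Index Terms*—Evolutionary multitasking, lower bounds, multifactorial optimization, negative transfer, parameter control, runtime analysis.**

## I. Introduction

Evolutionary multitasking solves several optimization problems together and lets their populations exchange genetic material. In the multifactorial evolutionary algorithm (MFEA) [1], the amount of exchange is set by one number, the rmp. A small value may forgo useful transfer, and a large one may waste offspring on unsuitable regions. MFEA-II, due to Bali, Ong, Gupta, and Tan [2], removes this choice by estimating the rmp from the populations in every generation.

The theory in [2] concerns infinite populations. It shows that the MFEA converges for every rmp, that transfer between noncomplementary tasks slows progress, and that the estimate minimizes a Kullback–Leibler divergence. It is natural to seek a runtime guarantee for the estimate as well. Matching the best fixed rmp would be ambitious, so we ask for much less: *if every fixed rmp solves a problem quickly, must the learned rmp solve it in polynomial time?*

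The answer is negative, even for many alternatives to the estimator. We work with two tasks in fixed dimension, offspring drawn independently from the mixture of [2], and step size at most $N^{-\gamma}$. In this setting we make three contributions.

1) We construct landscapes that lead any transfer rule through a prescribed sequence of situations and measure its transfer rate in each. The measurements decide whether the optimum is found (Theorem 1).
2) We show that every *responsive* rule (Definition 2) is, on some pair of tasks, exponentially slower than all fixed rmp values at once. The same holds against all rules whose output has total variation at most a prescribed constant (Theorem 2).
3) We show that a continuous function of the current populations avoids this failure exactly when it is constant (Theorem 3), and that the MFEA-II estimate is responsive (Theorem 4).

The construction starts from the slowdown identified in [2, Sec. IV-D]. Transfer reduces the growth rate of a region that is good for only one task, but leaves that of a region good for both unchanged. A race between two such regions therefore records the accumulated transfer. A fixed rmp accumulates along a straight line and a responsive rule along a bent one, and a landscape can tell the two apart.

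Section II reviews earlier work and Section III specifies the model. Section IV builds the landscapes, from which Section V derives the lower bound. Section VI applies it to MFEA-II and discusses its scope. Section VII concludes.

## II. Background and Related Work

Runtime analyses of evolutionary multitasking have established upper bounds for pseudo-Boolean benchmarks [3] and for monotone submodular problems [4]. Xue *et al.* [5] show that similarity-based transfer has nonnegative gain, on the premise that usefulness is monotone in the measured similarity. On the negative side, Scott and De Jong [6] prove no-free-lunch theorems for transfer. In statistical multitask learning, adaptive procedures cannot in general match procedures that are told which tasks are useful [7], [8]. These negative results concern averages over problems or comparison with an informed competitor. Our competitor is the least favorable fixed setting.

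For single-task optimization, particular self-adjusting mechanisms are known to converge prematurely [9] or to lose against well-chosen static parameters [10], [11]. Theorem 2 covers a whole class of rules, and one instance separates a given rule from the entire range of static values. The closest statement of this form that we know concerns adaptive Markov chain Monte Carlo. There, algorithms with diminishing adaptation that violate the containment condition are, with positive probability, asymptotically worse than every nonadaptive ergodic one [12].

Two ingredients of our proof are classical. Racing a route to the optimum against a route to a trap is a technique of Witt [13], also used in [10]. Geometric growth of a rare superior class is the basis of takeover-time analysis [14]. We use them to measure the transfer rate repeatedly while controlling what the rule observes.

## III. Overview of the Finite-Population Model

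### A. Two-Task Multifactorial Evolution

Two functions $f_1,f_2$ are maximized on $X=[0,1]^D$, where $D\ge1$ is fixed. Distances are in the maximum norm. Let $N$ be even and $\mu=N/2$.

For two tasks, the symmetric rmp matrix of MFEA-II has one free entry $r$, and the offspring mixture in [2, eq. (15)] gives weight $r/4$ to the other task. Algorithm 1 samples this mixture independently for each offspring.

**Algorithm 1** Two-Task MFEA With a Transfer Rule

1. For $k=1,2$, evaluate $f_k$ on $N$ independent uniform *candidates*. The best $\mu$ form $P^k(0)$.
2. For $t=0,1,\dots$, obtain $r_t\in[0,1]$ from the rule. Then, for $k=1,2$:
   - Create $N$ offspring independently and evaluate them on $f_k$. With probability $1-r_t/4$ the *principal parent* is uniform in $P^k(t)$, and the offspring is *native*. Otherwise it is uniform in $P^{3-k}(t)$, and the offspring is an *import*. The mate may be drawn from any distribution on the two populations.
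   - The *candidates* are the offspring (comma selection), or the offspring together with $P^k(t)$ (elitist selection). The best $\mu$ form $P^k(t+1)$.

Ties are broken uniformly at random. A task is *solved* when one of its maximizers is evaluated for it. A *rule* is any measurable, possibly randomized, choice of $r_t$ from the history $\mathcal F_t$ up to the formation of $P^1(t)$ and $P^2(t)$.

Put $\Lambda=2$ for comma selection and $\Lambda=3$ for elitist selection, and define

$$\lambda(r)=\Lambda-r/2,\qquad \ell(r)=\log_\Lambda\lambda(r).\tag{1}$$

Thus $\lambda(r)\ge 3/2$ is the expected number of candidates that a parent contributes to its own task. The function $\ell$ is strictly decreasing and 1-Lipschitz, with $0.58<\ell\le1$.

### B. Parent-Centric Variation

An offspring of principal parent $x$ is $x+\sigma Z$. Throughout, $0<\sigma\le N^{-\gamma}$ for a fixed $\gamma\in(0,1]$. Given both parents, the coordinates of $Z$ are independent and satisfy, for a constant $C\ge1$:

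- **(Z1)** $\Pr(|Z_i|>s)\le Ce^{-s/C}$ for all $s>0$.
- **(Z2)** $|\mathbb E Z_i|\le C\sqrt\sigma$.
- **(Z3)** $\Pr(Z_i\in I)\ge |I|/C$ for every interval $I\subset[-1,1]$.

Conditions (Z2) and (Z3) are required only when $x_i\in[\sqrt\sigma,1-\sqrt\sigma]$.

These conditions hold for the operators used in [2] when both distribution indices equal $1/\sigma-1$. Simulated binary crossover [15] with mate $y$ adds $(\beta-1)(x_i-y_i)/2$, where $\sigma^{-1}\ln\beta$ is standard Laplace. With probability $1/D$, polynomial mutation [16] then adds a variable with density $(1-|v|)^{1/\sigma-1}/(2\sigma)$ on $[-1,1]$. The result is clipped to $[0,1]$.

For $s\sigma\le1$, each added term exceeds $s\sigma/2$ in modulus with probability at most $e^{-s/2}$. Clipping excludes steps longer than 1, so (Z1) holds. Since $\mathbb E\beta=1/(1-\sigma^2)$ and the unclipped step has second moment $O(\sigma^2)$, (Z2) follows. Finally, the crossover term has modulus at most $\sigma$ with constant probability, and the mutation density is $\Omega(1/\sigma)$ on $[-2\sigma,2\sigma]$. This gives (Z3).

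### C. Responsive Transfer Rules

*Definition 1 (Scene):* A *scene* is a pair $(\nu^1,\nu^2)$ of finitely supported probability measures on $(0,1)^D$ that either have disjoint supports (a *private* scene) or coincide (a *shared* scene). Put $\pi=0$ in the first case and $\pi=1/\Lambda$ in the second. Generation $t\ge1$ is *$\varepsilon$-close* to the scene if the following hold for both $k$.

1) The empirical distribution of $P^k(t)$ is within 1-Wasserstein distance $\varepsilon$ of $\nu^k$.
2) The numbers of imports created and selected for task $k$ in step $t-1$, divided by $\mu$, are within $\varepsilon$ of $r_{t-1}/2$ and $\pi r_{t-1}/2$, respectively.

Imports thus fail in a private scene, and survive as often as natives in a shared one.

*Definition 2 (Responsive Rule):* A rule is *responsive* if there are scenes $\Sigma,\Sigma'$ and constants $\varepsilon>0$, $n_0\in\mathbb N_0$, and $\ell(1)\le u<u'\le1$ such that the following hold for all large $N$ and all pairs of tasks.

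- If generations $t-n_0,\dots,t$ are $\varepsilon$-close to $\Sigma$, then $\mathbb E[\ell(r_t)\mid\mathcal F_t]\le u$.
- If they are $\varepsilon$-close to $\Sigma'$, then $\mathbb E[\ell(r_t)\mid\mathcal F_t]\ge u'$.

A deterministic rule is therefore responsive if it transfers more after a stay near $\Sigma$ than after a stay near $\Sigma'$, by some fixed margin. Its behavior elsewhere is unrestricted.

## IV. Landscapes That Measure the Transfer Rate

Fix $\delta\in(0,1/4)$ and $m\ge1$ *tests* $(\Sigma_i,a_i,\omega_i)$. Each consists of a scene, a threshold $a_i\in[\ell(1),1]$, and a sign $\omega_i=\pm1$. In this section $N$ is large. Constants may depend on these data and on $D,C,\gamma$, but not on the rule.

### A. Construction

Define time scales by

$$\tau_m=\frac\gamma6\log_\Lambda N,\qquad \tau_i=\frac{\delta}{12}\tau_{i+1}\quad(i<m),\tag{2}$$

and let $T=\lceil3\tau_m\rceil+1$, so that $T\le\ln N$.

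There are $3m+1$ *niches*, numbered $j=1,\dots,3m+1$ in the order

$$S_1,A_1,B_1,\ \dots,\ S_m,A_m,B_m,\ E.$$

Niche $j$ has a *depth* $d_j$ and two sets $H_j^1,H_j^2$, each of volume $\Lambda^{-d_j}/2$. These sets coincide if the niche is *shared* and are disjoint if it is *private*.

**TABLE I. Kinds and Depths of the Niches**

| Niche | Role | Kind | Depth |
|---|---|---|---|
| $S_i$ | displays $\Sigma_i$ | that of $\Sigma_i$ | $\delta\tau_i/4$ |
| $A_i$, $\omega_i=+1$ | holds optima | private | $3\tau_i$ |
| $B_i$, $\omega_i=+1$ | displaces $A_i$ | shared | $\tau_i$ |
| $A_i$, $\omega_i=-1$ | holds optima | shared | $3\tau_i$ |
| $B_i$, $\omega_i=-1$ | displaces $A_i$ | private | $a_i\tau_i$ |
| $E$ | trap | shared | $3\tau_m$ |

The set $H^k_{S_i}$ has one closed axis-parallel cube $Q$ for each atom of the $k$th measure of $\Sigma_i$. The cube is centered within $\delta/2$ of the atom, and its share $w_Q$ of the volume is the mass of the atom. Every other $H_j^k$ is a single cube, with $w_Q=1$. We also write $E$ for the cube of the trap.

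The centers are distinct interior points that do not depend on $N$. All side lengths are $o(1)$ and $\Omega(N^{-\gamma/2})$. Hence we may fix $b\in(0,1)$ such that the cubes are more than $2b$ from one another and from $\partial X$, and their $b$-neighborhoods have total volume below $1/4$.

Let $F^k$ be the union of the sets $H_j^{3-k}$ over all private niches. Define

$$f_k(x)=\begin{cases}j&\text{if }x\in H_j^k,\\ \operatorname{dist}(x,F^k)-2&\text{if }\operatorname{dist}(x,F^k)<b,\\ -\operatorname{dist}(x,E)&\text{otherwise.}\end{cases}\tag{3}$$

We now plant the optima of task 1. Put $\kappa_i=a_i\tau_i$ if $\omega_i=+1$ and $\kappa_i=\tau_i$ otherwise, and let $M_i=\lceil\mu\Lambda^{\kappa_i-3\tau_i}\rceil$. For *offsets* $\varphi_i\in\{0,\dots,M_i-1\}$, set

$$Y_i=\{x\in H^1_{A_i}:\lfloor M_ix_1/\sigma\rfloor\equiv\varphi_i \ (\mathrm{mod}\ M_i)\},\qquad Y=\bigcup_iY_i.\tag{4}$$

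Thus $Y_i$ consists of stripes of period $\sigma$ and relative width $1/M_i$. Let $f_1^Y$ equal $3m+2$ on $Y$ and $f_1$ elsewhere. Our instance is $(f_1^Y,f_2)$.

We analyze the *reference run* on $(f_1,f_2)$, which does not depend on the offsets. It agrees with the run on $(f_1^Y,f_2)$ until task 1 first evaluates a point of $Y$, so that time is the same in both runs.

### B. Growth of the Niches

Let $L(t)=\sum_{s<t}\ell(r_s)$. The *clock* of niche $j$ is $L_j(t)=L(t)$ if it is private and $L_j(t)=t$ if it is shared. Define

$$G_j(t)=\Lambda^{L_j(t)-d_j},\qquad \hat G_j(t)=\min\{1,G_j(t)\}.\tag{5}$$

Niche $j$ is *unchallenged* at time $t$ if $\sum_{l>j}G_l(t)\le\zeta$, where $\zeta=(\ln N)^{-2}$. It is then also unchallenged at all earlier times.

The *founder* of an individual is the initial point reached by following principal parents. Put $\rho=N^{-\gamma}\ln^3N$. The *hull* of a set is its closed $\rho$-neighborhood. The *core* of a cube consists of the points at distance at least $2\rho$ from its complement.

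*Lemma 1:* For every rule, with probability $1-O(1/N)$, the following hold in the reference run for all $j,k$ and $t\le T$.

a) Every candidate for $P^k(t)$ is within $\rho$ of its founder. No member of $P^k(t)$ has its founder in the hull of $F^k$.

b) At most $2\mu G_j(t)$ candidates for $P^k(t)$ lie in $H_j^k$.

c) If $j$ is unchallenged at $t$ and $Q$ is a cube of $H_j^k$, at least $(1-o(1))\mu w_Q\hat G_j(t)$ members of $P^k(t)$ have their founder in the core of $Q$.

d) If $j$ is unchallenged at $t<T$ and $G_j(t)\ge1$, then $P^k(t+1)\subset\bigcup_{l\ge j}H_l^k$.

*Proof:* By (Z1) and Hoeffding's inequality, three events hold up to time $T$ with probability $1-O(1/N)$. Every step has length at most $\rho_0=N^{-\gamma}\ln^2N$. Each task has at least $\mu$ native offspring in every generation. Fewer than $\mu$ initial points of task $k$ are within $b$ of $F^k$.

We claim that $P^k(t)$ has distance at least $b-t\rho_0$ from $F^k$. This holds at $t=0$. If it holds at $t$, the native offspring have distance at least $b-(t+1)\rho_0$. By (3), each of them is fitter than any point closer to $F^k$ than this, which proves the claim. Since $T\rho_0\le\rho=o(1)$, part a) follows.

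Put $\xi=N^{-\gamma/5}$. Conditionally on what precedes it, each count below is a sum of independent indicators or is hypergeometric. We compare it with an upper or lower bound on its mean, and this bound is always $\Omega(N^{1-\gamma/2})$. By the Chernoff–Hoeffding bounds [17], the count respects the bound up to a factor $1\pm\xi/2$, except with probability $\exp(-\Omega(N^{1/10}))$. There are $O(T)$ counts, so we assume that all of them do.

Passing from a cube to its hull or core changes its volume by a factor $1+o(\xi)$. Moreover, the $o(N)$ initial points of task $k$ in $\bigcup_jH_j^k$ are all selected. Hence at most $(1+\xi)\mu G_j(0)$ initial points of task $k$ lie in the hull of $H_j^k$, and at least $(1-\xi)\mu w_QG_j(0)$ members of $P^k(0)$ lie in the core of $Q$.

Suppose that the descendants of some set of founders have frequency $p$ in $P^k(t)$ and $p'$ in $P^{3-k}(t)$. Their expected number among the candidates for $P^k(t+1)$ is

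$$\mu\left[\lambda(r_t)\,p+\frac{r_t}2\,p'\right].\tag{6}$$

For founders in the hull of a private set $H_j^k$, part a) gives $p'=0$. For a shared niche, our bounds apply to both $p$ and $p'$, and the coefficients in (6) sum to $\Lambda$. In either case, a bound on the frequency is multiplied by

$$\lambda_j=G_j(t+1)/G_j(t)\ge3/2.$$

Also $\hat G_j(t+1)=\min\{1,\lambda_j\hat G_j(t)\}$. By induction, at most

$$(1+\xi)^{t+2}\mu\lambda_j\hat G_j(t)\tag{7}$$

candidates for $P^k(t+1)$ have their founder in the hull of $H_j^k$, and their frequency after selection is at most $(1+\xi)^{t+2}\hat G_j(t+1)$. Since $\xi T=o(1)$, this proves b).

Now let $j$ be unchallenged at $t+1\le T$. By b), at most $2\mu\zeta$ candidates have fitness above $j$. The candidates of fitness $j$ are tied, so by (7) each is selected with probability at least

$$(1-2\zeta)(1+\xi)^{-T-1}\,\frac{\hat G_j(t+1)}{\lambda_j\hat G_j(t)}.$$

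All candidates whose founder is in the core of $Q$ have fitness $j$. Let $p_Q(t)$ be the frequency of such individuals in $P^k(t)$, minimized over $k$ if the niche is shared. Then (6) gives

$$\frac{p_Q(t+1)}{\hat G_j(t+1)}\ge(1-\xi)^2(1-2\zeta)(1+\xi)^{-T-1}\,\frac{p_Q(t)}{\hat G_j(t)}.$$

The product of at most $T$ such factors is $1-o(1)$, which proves c).

Under the hypotheses of d), part c) and (6) give at least $(3/2-o(1))\mu>\mu$ candidates of fitness $j$. No candidate of lower fitness is then selected. ■

### C. Can the Populations Leave the Trap?

Under comma selection, a population near the boundary of $E$ may fail to place $\mu$ offspring inside it. We show that such excursions are short.

*Lemma 2:* There is $c>0$ with the following property. Once both populations of the reference run lie in $E$, then for every rule, with probability $1-O(1/N)$, all offspring of the next $\exp(cN^\gamma)$ generations are within $b$ of $E$.

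*Proof:* Under elitist selection the parents stay in $E$, so (Z1) and a union bound suffice. Consider comma selection.

Write $E=\prod_i[e_i,e_i']$ and $v_i(x)=\min\{x_i-e_i,e_i'-x_i\}/\sigma$. For a large constant $\Gamma$, put

$$\psi(v)=\min\{v_+,\Gamma\},\qquad h(x)=\prod_{i=1}^D\frac{\psi(v_i(x))}\Gamma.$$

Then $0\le h\le1$, and $h$ vanishes outside $E$. With $h_0=(2C\Gamma)^{-D}$, we claim that an offspring $x'$ of $x\in E$ satisfies, for any mate,

$$\mathbb E\,h(x')\ge0.9\max\{h(x),h_0\}.\tag{8}$$

Fix $i$ and write $v=v_i(x)$ and $v'=v_i(x')$. If $v>\Gamma/2$, then $\psi(v)\ge\Gamma/2$ and

$$\mathbb E\psi(v')\ge\psi(v)-\mathbb E|Z_i|\ge\psi(v)-C^2.$$

If $v\le\Gamma/2$, assume by symmetry that $e_i$ is the nearer endpoint. Since $(e_i'-e_i)/\sigma\to\infty$, we have $v'=v+Z_i$ whenever $Z_i\le\Gamma/2$. Hence

$$\psi(v')\ge(v+Z_i)_+-2Z_i\mathbf 1\{Z_i>\Gamma/2\}.$$

By (Z2) and (Z3), the first term has mean at least $\max\{v-C\sqrt\sigma,1/(2C)\}$. By (Z1), the mean of the second tends to zero as $\Gamma\to\infty$.

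Taking first $\Gamma$ and then $N$ large, we obtain in both cases $\mathbb E\psi(v')\ge0.9^{1/D}\max\{\psi(v),1/(2C)\}$. Independence of the coordinates yields (8).

Fix $k$, and let $\Phi(t)$ be the mean of $h$ over $P^k(t)$. An offspring is native with probability at least $3/4$. By (8), the sum of $h$ over the offspring of task $k$ has mean at least $1.35\mu\Phi(t)$, and at least $1.35\mu h_0$ if $P^k(t)\subset E$.

Let $n_1=\lceil\log_{1.3}(1/h_0)\rceil$. In any generation, except with probability $\exp(-\Omega(N^\gamma))$, the following hold for both tasks: this sum is at most $0.05\mu h_0$ below its mean, at least $\mu$ offspring are native, and all steps are at most $b'=b/(n_1+2)$. For small $c$, a union bound lets us assume this throughout the period.

If $P^k(t+1)\not\subset E$, all offspring in $E$ have been selected, so the sum equals $\mu\Phi(t+1)$. After $n$ consecutive generations with $P^k\not\subset E$, we therefore have $\Phi\ge1.3^nh_0$. This forces $n\le n_1$.

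Within $b$ of $E$, fitness decreases with the distance to $E$. As long as all offspring lie there, the $\mu$ native offspring ensure that the largest distance of a member of $P^k$ from $E$ grows by at most $b'$ per generation. By induction, both populations stay within $n_1b'$ of $E$, and all offspring stay within $(n_1+1)b'<b$. ■

### D. Outcome of the Tests

Let $T_i$ be the first time at which $G_{B_i}\ge1$. Since $0.58<\ell\le1$, every run satisfies

$$\tau_i/2\le T_i\le2\tau_i.\tag{9}$$

The $i$th *score* of the reference run is $z_i=L(T_i)/T_i$. Test $i$ is *passed* if $\omega_i(z_i-a_i)\ge\delta$, and *failed* if $\omega_i(z_i-a_i)\le-\delta$. It may be neither.

*Theorem 1:* There is $c>0$ such that the reference run of every rule has the following properties.

a) With probability $1-O(1/N)$, generation $t$ is $\delta$-close to $\Sigma_i$ for all $i$ and all $t\in[\delta T_i,(1-\delta)T_i]$.

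b) For every choice of offsets, the probability that some test is passed and yet task 1 evaluates no point of $Y$ by generation $T$ is $O(1/N)$.

c) For some choice of offsets, depending on the rule, the probability that all tests are failed and yet task 1 evaluates a point of $Y$ within $\exp(cN^\gamma)$ generations is $O(N^{-c})$.

*Proof:* We work on the event of Lemma 1. Up to time $T_i$, every clock is at most $2\tau_i$. The niche $A_i$ and all niches above $B_i$ have depth at least $3\tau_i$, so each has $G_j\le\Lambda^{-\tau_i}$. In particular, $B_i$ is unchallenged at $T_i$.

Put $t_i=\lfloor T_i-\delta\tau_i/2\rfloor$. Every clock gains at least $1/2$ per generation, so $G_{B_i}(t_i)=O(\Lambda^{-\delta\tau_i/4})$. Thus $S_i$ and $A_i$ are unchallenged at $t_i$.

Next we relate the size of $A_i$ to the score. If $\omega_i=+1$, then $T_i=\lceil\tau_i\rceil$, and

$$L_{A_i}(T_i)-\kappa_i=(z_i-a_i)\tau_i+O(1).$$

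If $\omega_i=-1$, then $z_iT_i=a_i\tau_i+O(1)$, and

$$L_{A_i}(T_i)-\kappa_i=T_i-\tau_i=(a_i-z_i)\tau_i/z_i+O(1).$$

In both cases, for some $\vartheta_i\in[1,2]$,

$$\frac{\mu G_{A_i}(T_i)}{M_i}=\Theta\!\left(\Lambda^{\vartheta_i\omega_i(z_i-a_i)\tau_i}\right).\tag{10}$$

For a), let $\delta T_i\le t\le(1-\delta)T_i$. By (9), $t\le t_i$ and $0.58(t-1)\ge\delta\tau_i/4$. So $S_i$ is unchallenged and has $G_{S_i}\ge1$ at times $t-1$ and $t$. By Lemma 1c), at both times each cube $Q$ of $H^k_{S_i}$ holds a fraction $w_Q+o(1)$ of $P^k$. The Wasserstein distance in Definition 1 is therefore at most $\delta/2+o(1)$.

By Hoeffding's inequality, task $k$ receives $(r_{t-1}/2+o(1))\mu$ imports, and all but $o(\mu)$ of them have their founders in the cores of $H^{3-k}_{S_i}$. In a private scene, Lemma 1a) shows that none of the latter is selected. In a shared scene, they belong to $(\Lambda-o(1))\mu$ tied candidates competing for $(1-o(1))\mu$ places. Hypergeometric concentration then gives $(r_{t-1}/(2\Lambda)+o(1))\mu$ selected imports. This proves a).

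For b), suppose that test $i$ is passed. We have $G_{A_i}(t_i)\ge\Lambda^{-\delta\tau_i/2-1}G_{A_i}(T_i)$. By Lemma 1c) and (10), $P^1(t_i)$ then has

$$\Omega(M_i\Lambda^{\delta\tau_i/2})\ge M_i\ln^2N$$

members at distance at least $\rho>\sigma$ from the complement of $H^1_{A_i}$.

The stripes fill a fraction $1/M_i$ of every interval of length $2\sigma$. By (Z3), an offspring of such a member lies in $Y_i$ with probability at least $(2/C)^D/M_i$. In any generation with $M_i\ln^2N$ such members, the conditional probability that task 1 misses $Y_i$ is thus $\exp(-\Omega(\ln^2N))$. A union bound over $i$ and $t<T$ proves b).

For c), Lemma 1d) places both populations in $B_i$ or higher niches at time $T_i+1$. By Lemma 1a), their descendants stay within $2\rho$ of those niches until time $T$, and so avoid $A_i$. If test $i$ is failed, Lemma 1b) and (10) bound the number of evaluations of task 1 in $H^1_{A_i}$ up to time $T$ by

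$$\sum_{t\le T_i+1}2\mu G_{A_i}(t)=O(\mu G_{A_i}(T_i))=O(M_i\Lambda^{-\delta\tau_i}).$$

Choose the offsets uniformly and independently of the reference run. Each of these points lies in $Y_i$ with probability $1/M_i$. Hence the probability that all tests are failed and $Y$ is evaluated by time $T$ is $O(\Lambda^{-\delta\tau_1}+1/N)=O(N^{-c})$. Some fixed choice of offsets achieves this bound.

Finally, $E$ is always unchallenged and $G_E(T-1)\ge1$. Both populations therefore lie in $E$ at time $T$, and Lemma 2 covers the remaining generations. ■

## V. Can Online Estimation Match the Worst Fixed rmp?

We alternate the two scenes to which a rule responds. In each scene, the test rewards the opposite of the rule's response.

*Theorem 2:* In the model of Section III, with either selection scheme, fix a responsive rule and a constant $V\ge0$. There are $c>0$ and, for each large $N$, a pair of tasks with the following properties.

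1) Every rule that always satisfies $\sum_t|r_{t+1}-r_t|\le V$ solves both tasks within $\ln N$ generations with probability $1-O(1/N)$, uniformly over such rules.
2) With probability $1-O(N^{-c})$, the responsive rule does not solve task 1 within $\exp(cN^\gamma)$ generations.

Part 1) includes every fixed rmp in $[0,1]$. For $V\ge1$, it also includes every monotone schedule.

*Proof:* Take $\Sigma,\Sigma',u,u',\varepsilon,n_0$ from Definition 2. Put

$$\Delta=(u'-u)/4,\qquad\delta=\min\{\varepsilon,\Delta/5\},$$

and choose $m>1+V/\Delta$. Use the test $(\Sigma,u+\Delta,+1)$ for odd $i$ and $(\Sigma',u'-\Delta,-1)$ for even $i$. Take the offsets that Theorem 1c) provides for the responsive rule.

We first prove 2). The sums $\sum_{s<t}(\ell(r_s)-\mathbb E[\ell(r_s)\mid\mathcal F_s])$ form a martingale with increments of modulus at most 1. By the Azuma–Hoeffding inequality [17], their modulus is at most $\delta t$ for all $t\in[\tau_1/2,T]$, except with probability

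$$2T\exp(-\delta^2\tau_1/4)=O(N^{-c})$$

for a suitable $c>0$.

On the event of Theorem 1a), Definition 2 applies with the $i$th scene to all but $2\delta T_i+n_0+2\le3\delta T_i$ of the times $t<T_i$. Consequently,

$$z_i\le u+4\delta\le a_i-\delta\quad(i\text{ odd}),\qquad z_i\ge u'-4\delta\ge a_i+\delta\quad(i\text{ even}).$$

All tests are failed, and Theorem 1c) gives 2).

For 1), suppose that a reference run passes no test. Then $z_i<u+\Delta+\delta$ for odd $i$, and $z_i>u'-\Delta-\delta$ for even $i$.

Put $T_0=0$. By (2) and (9), $T_{i-1}\le\delta T_i$, so the mean of $\ell(r_t)$ over $[T_{i-1},T_i)$ is within $\delta$ of $z_i$. This interval therefore contains a time $s_i$ with

$$\ell(r_{s_i})\le u+\Delta+2\delta\quad(i\text{ odd}),\qquad \ell(r_{s_i})\ge u'-\Delta-2\delta\quad(i\text{ even}).$$

Consecutive values differ by at least $2\Delta-4\delta\ge\Delta$. Since $\ell$ is 1-Lipschitz, $(r_t)$ has total variation at least $(m-1)\Delta>V$.

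A rule as in 1) thus always passes some test, and Theorem 1b) shows that it solves task 1 by generation $T\le\ln N$ with the stated probability. Task 2 is solved at initialization, by Lemma 1c) applied to $E$ at $t=0$. ■

For rules that depend continuously on the current populations, Theorem 2 gives an exact characterization. Call a sequence of task pairs, indexed by $N$, *easy* if all fixed rmp values solve it within a common polynomial number of generations, with probability tending to one uniformly. Call a rule *safe* if it solves every easy sequence in polynomially many generations, with probability bounded away from zero for large $N$.

*Theorem 3:* Let $R$ map pairs of probability measures on $X$ to $[0,1]$, continuously in the Wasserstein distance and independently of $N$. In the model of Section III, the rule $r_t=R(P^1(t),P^2(t))$ is safe if and only if $R$ is constant.

*Proof:* Constant rules are safe by definition. Private scenes are dense among pairs of probability measures, so a nonconstant $R$ has private scenes with $R(\Sigma)>R(\Sigma')$. Choose $\ell(R(\Sigma))<u<u'<\ell(R(\Sigma'))$. By continuity, Definition 2 holds with $n_0=0$ and small $\varepsilon$. Theorem 2 with $V=0$ shows that the rule is not safe. ■

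## VI. Case Study of MFEA-II

### A. The Likelihood Estimate

In the configuration of [2], MFEA-II fits to each population a product $g^k$ of normal densities with the empirical means and variances. Writing $w=r/4$ and identifying populations with their empirical distributions, it then maximizes

$$J(w)=\sum_{k=1}^2\int\ln\big[(1-w)g^k+wg^{3-k}\big]\,dP^k,\qquad 0\le w\le\tfrac14.\tag{11}$$

This estimate need not be continuous everywhere, so we verify Definition 2 directly. Conventions for zero variances or multiple maximizers play no role.

*Theorem 4:* For every fixed $D\ge1$, the rule defined by (11) is responsive. Theorem 2 therefore applies to it.

*Proof:* The function $J$ is concave, and

$$J'(w)=\sum_{k=1}^2\int\phi_w\!\left(\frac{g^{3-k}}{g^k}\right)dP^k,\qquad \phi_w(v)=\frac{v-1}{1+w(v-1)}.$$

In both scenes and for both tasks, let coordinates $2,\dots,D$ be uniform on $\{1/4,3/4\}$, independently of each other and of the first. They cancel from the ratios, so only the first coordinate needs to be specified.

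For $\Sigma$, let it be uniform on $\{0.49,0.51\}$ under $\nu^1$, and have masses $1/8,3/4,1/8$ at $0.1,0.5,0.9$ under $\nu^2$. Both means are $0.5$, and the standard deviations are $0.01$ and $0.2$. Thus $g^1/g^2=20$ at $0.5$. Since $\phi_{1/4}\ge-4/3$ on $[0,\infty)$,

$$J'(1/4)\ge-\frac43+\frac34\cdot\frac{76}{23}-\frac14\cdot\frac43>0.$$

For $\Sigma'$, use the uniform distributions on $\{0.24,0.26\}$ and $\{0.74,0.76\}$. Then $g^{3-k}<g^k$ on the support of $\nu^k$, so $J'(0)<0$.

Both scenes are private and all variances are positive. The two derivatives are therefore continuous functions of the populations near these scenes, and the strict inequalities persist. The unique maximizer is $r=1$ near $\Sigma$ and $r=0$ near $\Sigma'$. Definition 2 holds with $u=\ell(1)$, $u'=1$, and $n_0=0$. ■

### B. Do Simple Modifications Help?

The following rules are also responsive, with all their parameters fixed independently of $N$.

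1) *Floors and caps.* Clipping the estimate to a nondegenerate subinterval of $[0,1]$ leaves different outputs near the two scenes.
2) *Noise.* Adding independent Gaussian noise and clipping to $[0,1]$ leaves different values of $\mathbb E\,\ell(r_t)$.
3) *Smoothing.* An exponential moving average of the estimates exceeds $2/3$ after a sufficiently long constant stay near $\Sigma$, and falls below $1/3$ after such a stay near $\Sigma'$.
4) *Success-based control.* Let $r_t=q(s)$, where $s$ is the fraction of the last step's imports that survived and $q:[0,1]\to(0,1]$ is continuous and strictly increasing. Since $\min q>0$, the fraction $s$ is close to $0$ near a private scene and close to $1/\Lambda$ near a shared one.

### C. Scope of the Lower Bound

The results are asymptotic, and they use the independent sampling of Algorithm 1 in place of the paired offspring generation in [2]. They require the distribution indices to grow at least as a power of $N$. This is a quantitative form of the parent-centric assumption in [2], but it does not cover the fixed indices of its experiments.

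The landscapes are adversarial, and the lower bound concerns a single run. The set $Y$ has volume at least $N^{-O(1)}$, so polynomially many restarts or uniform samples find it.

The convergence theorems of [2] are not contradicted, because they let $N\to\infty$ before $t\to\infty$. Our result limits how far they can be strengthened for finite populations.

## VII. Conclusion

In the two-task model studied here, a fixed landscape can detect that the transfer rate responds to the populations, and can impose an exponential delay for doing so. As a result, neither MFEA-II nor any other responsive rule can be guaranteed to come within a polynomial factor of even the worst fixed rmp. Among continuous functions of the current populations, only the constants have this guarantee.

A runtime guarantee for a responsive rule in this model must therefore restrict the tasks or rely on a further mechanism, such as restarts or an independent run at a fixed rmp. It remains open whether the separation persists at a fixed step size, and whether it can be made robust to restarts in growing dimension.

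## References

[1] A. Gupta, Y.-S. Ong, and L. Feng, "Multifactorial evolution: Toward evolutionary multitasking," *IEEE Trans. Evol. Comput.*, vol. 20, no. 3, pp. 343–357, 2016.

[2] K. K. Bali, Y.-S. Ong, A. Gupta, and P. S. Tan, "Multifactorial evolutionary algorithm with online transfer parameter estimation: MFEA-II," *IEEE Trans. Evol. Comput.*, vol. 24, no. 1, pp. 69–83, 2020.

[3] Z. Huang, Z. Chen, and Y. Zhou, "Analysis on the efficiency of multifactorial evolutionary algorithms," in *Proc. Parallel Problem Solving from Nature*, 2020.

[4] L. Wigney and F. Neumann, "Analysis of multitasking Pareto optimization for monotone submodular problems," arXiv:2604.15068, 2026.

[5] X. Xue, L. Feng, Y. Feng, R. Liu, K. Zhang, and K. C. Tan, "A theoretical analysis of analogy-based evolutionary transfer optimization," arXiv:2503.21156, 2025.

[6] E. O. Scott and K. A. De Jong, "First complexity results for evolutionary knowledge transfer," in *Proc. Foundations of Genetic Algorithms*, 2023.

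[7] S. Hanneke and S. Kpotufe, "A no-free-lunch theorem for multitask learning," arXiv:2006.15785, 2020.

[8] S. Hanneke and M. Xu, "When more data doesn't help: Limits of adaptation in multitask learning," arXiv:2601.20774, 2026.

[9] G. Rudolph, "Self-adaptive mutations may lead to premature convergence," *IEEE Trans. Evol. Comput.*, vol. 5, no. 4, pp. 410–414, 2001.

[10] A. Rajabi and C. Witt, "Self-adjusting evolutionary algorithms for multimodal optimization," arXiv:2004.03266, 2020.

[11] J. Lengler and K. Sturm, "Self-adjusting evolutionary algorithms are slow on multimodal landscapes," arXiv:2404.12047, 2024.

[12] K. Łatuszyński and J. S. Rosenthal, "The containment condition and AdapFail algorithms," arXiv:1307.1799, 2013.

[13] C. Witt, "Population size vs. runtime of a simple EA," in *Proc. IEEE Congr. Evol. Comput.*, 2003.

[14] D. E. Goldberg and K. Deb, "A comparative analysis of selection schemes used in genetic algorithms," in *Foundations of Genetic Algorithms*, 1991, pp. 69–93.

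[15] K. Deb and R. B. Agrawal, "Simulated binary crossover for continuous search space," *Complex Syst.*, vol. 9, no. 2, pp. 115–148, 1995.

[16] K. Deb and M. Goyal, "A combined genetic adaptive search (GeneAS) for engineering design," *Comput. Sci. Informat.*, vol. 26, no. 4, pp. 30–45, 1996.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.
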